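# A Short Convergence Proof for the Regularized Jacobi-type ADMM-Method in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Börgens and Kanzow proved that a regularized Jacobi-type alternating direction method of multipliers (ADMM) for separable convex problems in Hilbert spaces converges weakly to a KKT point, provided that such a point exists and a certain operator involving the regularization parameter is strongly monotone. Their theorem also gives rates for the residuals, convergence of each term of the objective, and strong convergence of the strongly convex blocks. We prove the whole theorem, under the same assumptions, by four substitutions in one elementary inequality. Neither maximal monotonicity nor any convergence result for the proximal-point method is used.

## 1 Introduction

Our subject is the convex program

$$\min \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^N A_ix_i=b,\quad x_i\in\mathcal X_i\ (i=1,\dots,N). \tag{1}$$

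Here $\mathcal H_i$ and $\mathcal K$ are real Hilbert spaces, $f_i:\mathcal H_i\to\mathbb R$ is convex and lower semi-continuous (lsc), $\mathcal X_i\subseteq\mathcal H_i$ is nonempty, closed and convex, $A_i:\mathcal H_i\to\mathcal K$ is linear and bounded, and $b\in\mathcal K$. We write

$$\mathcal H:=\prod_i\mathcal H_i,\qquad \mathcal X:=\prod_i\mathcal X_i,\qquad f(x):=\sum_i f_i(x_i),\qquad Ax:=\sum_iA_ix_i,$$

and give product spaces the sum of the scalar products of their factors.

The Jacobi-type ADMM minimizes the augmented Lagrangian of (1) in each block while the other blocks keep their old values. It may diverge even for $N=2$, see [12]. In finite dimensions, sufficiently large proximal terms restore convergence [8, 13]. Börgens and Kanzow [2] treated the regularized method in Hilbert spaces. Their main result, [2, Thm. 4.6], has seven parts (a)–(g). It assumes that a KKT point exists and that the operator $Q$ from (6) below is strongly monotone.

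We give a simpler proof of all seven parts under these assumptions. It rests on two observations.

First, the monotonicity product of the KKT operator is a sum of $2N$ nonnegative terms, two for each block, and therefore bounds each of them. This takes no more work to prove than monotonicity itself. Yet it gives the convergence of $f(x^k)$, the convergence of every $f_i(x_i^k)$, and the strong convergence statement all at once. In [2], these are three separate arguments that make up most of the proof of the theorem.

Second, a weak cluster point can be identified by applying one step of the algorithm to it and inserting the result into the same inequality. Thus we need neither the maximality of the KKT operator nor a limit argument based on weak lower semi-continuity.

The individual devices are classical, and their sources are given in Remark 3.3. Our contribution is the reduction of the entire theorem to one inequality. From the literature we use only three textbook facts, none of which concerns an iterative method.

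Section 2 states these facts and proves the inequality. Section 3 recalls the algorithm and compares the available proofs. The theorem is proved in Section 4, and Section 5 contains some closing comments.

## 2 Definitions and Preliminaries

We denote by $\partial f_i$ the convex subdifferential and by $N_C$ the normal cone of a convex set $C$, which is empty at points outside $C$. Weak convergence is written $\rightharpoonup$, and a weak cluster point is the weak limit of a subsequence.

The following facts hold in any real Hilbert space. In the first two, $C$ is nonempty, closed and convex, and $g$ is real-valued, convex and lsc.

- **(F1)** If $g$ is strongly convex, it has exactly one minimizer on $C$ [1, Cor. 11.17].
- **(F2)** If $h$ is convex and Fréchet differentiable and $\bar x$ minimizes $g+h$ on $C$, then $-\nabla h(\bar x)\in\partial g(\bar x)+N_C(\bar x)$. This is Fermat's rule together with the sum rule [1, Thm. 16.3, Cor. 16.48].
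- **(F3)** A bounded sequence has a weak cluster point, and converges weakly if it has only one [1, Lem. 2.45, 2.46].

Fix $\sigma_i\ge0$ such that $f_i-\sigma_i\|\cdot\|^2$ is convex, with $\sigma_i>0$ whenever $f_i$ is strongly convex. The subgradient inequality and the definition of the normal cone give

$$f_i(x_i)-f_i(y_i)-\langle t_i\mid x_i-y_i\rangle\ge\sigma_i\|x_i-y_i\|^2 \tag{2}$$

for all $x_i,y_i\in\mathcal X_i$ and $t_i\in\partial f_i(y_i)+N_{\mathcal X_i}(y_i)$.

**Definition 2.1.** For $w=(x,\mu)\in\mathcal H\times\mathcal K$, let

$$T(w):=\prod_{i=1}^N\big(\partial f_i(x_i)+N_{\mathcal X_i}(x_i)+A_i^*\mu\big)\times\{b-Ax\}.$$

We call $w$ a *KKT point* of (1) if $0\in T(w)$.

This is the operator $T$ of [2], written block by block. If $(y,\nu)$ is a KKT point, then $y$ solves (1). Indeed, $y$ is feasible, and summing (2) with $t_i=-A_i^*\nu$ gives $f(x)-f(y)\ge-\langle\nu\mid Ax-Ay\rangle=0$ for every feasible $x$.

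The next lemma is the inequality on which everything depends.

**Lemma 2.2.** *Let $w=(x,\mu)$, $v=(y,\nu)$, $p\in T(w)$ and $q\in T(v)$. Then, for each $i=1,\dots,N$,*

$$0\le\sigma_i\|x_i-y_i\|^2\le f_i(x_i)-f_i(y_i)-\langle q_i-A_i^*\nu\mid x_i-y_i\rangle\le\langle p-q\mid w-v\rangle. \tag{3}$$

*Proof.* Put $s_i:=p_i-A_i^*\mu$ and $t_i:=q_i-A_i^*\nu$. By (2), both

$$D_i:=f_i(x_i)-f_i(y_i)-\langle t_i\mid x_i-y_i\rangle,\qquad D_i':=f_i(y_i)-f_i(x_i)-\langle s_i\mid y_i-x_i\rangle$$

are at least $\sigma_i\|x_i-y_i\|^2\geq 0$. In $\langle p-q\mid w-v\rangle$, the terms $\langle A^*(\mu-\nu)\mid x-y\rangle$ and $\langle A(y-x)\mid\mu-\nu\rangle$ cancel. Hence

$$\langle p-q\mid w-v\rangle=\sum_l\langle s_l-t_l\mid x_l-y_l\rangle=\sum_l(D_l+D_l')\ge D_i. \qquad\square$$

## 3 Regularized Jacobi-type ADMM-Method

Let $\beta,\gamma>0$. For an arbitrary $w=(x,\mu)\in\mathcal H\times\mathcal K$, define $w^+=(x^+,\mu^+)$ by

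$$x_i^+:=\operatorname*{arg\,min}_{y_i\in\mathcal X_i}\Big\{f_i(y_i)+\langle\mu\mid A_iy_i\rangle+\frac\beta2\Big(\big\|A_iy_i+\sum_{l\ne i}A_lx_l-b\big\|^2+\gamma\|y_i-x_i\|^2\Big)\Big\}, \tag{4}$$

$$\mu^+:=\mu+\beta(Ax^+-b). \tag{5}$$

By (F1), $w^+$ is well-defined for every $w$, whether or not $x\in\mathcal X$. The method from [2, Alg. 3.1], without its stopping test, iterates this map.

**Algorithm 3.1.** *(Regularized Jacobi-type ADMM Method)*

*(S.0) Fix $\beta,\gamma>0$ and $w^0=(x^0,\mu^0)\in\mathcal X\times\mathcal K$. Let $k:=0$.*

*(S.1) Obtain $w^{k+1}=(x^{k+1},\mu^{k+1}):=(w^k)^+$ from (4) and (5).*

*(S.2) Increase $k$ by one and return to (S.1).*

**Remark 3.2.** The closest analyses known to us are the following.

(a) In [2], the maximality of $T$ is derived from the sum theorem for monotone operators and transferred to a renormed space, where $w\mapsto w^+$ is a resolvent. Weak convergence and the rates are then quoted from proximal-point theory [1, 9, 10]. Part (e) needs a return to the subproblems and weak lower semi-continuity, part (f) a comparison of lower and upper limits, and part (g) a selection of almost minimal elements of $T(w^k)$. None of these steps occurs below.

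(b) Deng, Lai, Peng and Yin [8] work directly with the iterates, in finite dimensions. They obtain an $o(1/k)$ rate from separate computations showing that the squared step lengths are summable and nonincreasing. We use the same principle, with both properties read off from (3).

(c) Writing a splitting method as a preconditioned inclusion, as in Lemma 4.1, is a standard technique [14]. Lu and Yang [16] use it for a four-line proof of ergodic rates. The Hilbert space treatments [3, 6] use it to prove weak convergence, identifying cluster points through maximal monotonicity. Assembling a proof from [6] and [8] still leaves the maximality argument and parts (e)–(g) to be supplied.

(d) Jin [15] studies the two-block proximal ADMM in Hilbert spaces by elementary means. His scheme contains ours when the second block is void and the proximal operator is $\beta(\gamma I-M)$, with $M$ from (6). He reaches the rates through a chain of estimates for the total objective and examines cluster points afterwards. The blockwise bound (3) serves both purposes and also controls the individual $f_i$.

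**Remark 3.3.** Steps 1 and 2 of the proof below are the proximal-point estimates of Rockafellar [19] and Brezis and Lions [4]. The test in Step 3 is Minty's device [17], as it appears in Browder's demiclosedness principle [5], and the uniqueness argument is Opial's [18]. The numbers $D_i,D_i'$ are Bregman distances. Keeping the monotonicity term in order to obtain strong convergence is familiar from Fortin and Glowinski [11].

## 4 Convergence Analysis

As in [2], define bounded linear operators $M$ on $\mathcal H$ and $Q$ on $\mathcal H\times\mathcal K$ by

$$(Mx)_i:=\sum_{l\ne i}A_i^*A_lx_l,\qquad Q(x,\mu):=\big(\beta^2(\gamma x-Mx),\ \mu\big). \tag{6}$$

Both are self-adjoint. The operator $Q$ is *strongly monotone* if $\langle Qw\mid w\rangle\ge c\|w\|^2$ for some $c>0$ and all $w$; this holds, for example, when $\gamma>\|M\|$. In that case, $\langle u\mid v\rangle_Q:=\langle u\mid Qv\rangle$ is a scalar product whose norm $\|\cdot\|_Q$ is equivalent to $\|\cdot\|$.

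We need one direction of [2, Lem. 4.2], and prove it here.

**Lemma 4.1.** *Every $w\in\mathcal H\times\mathcal K$ satisfies $Q(w-w^+)\in\beta T(w^+)$.*

*Proof.* Let $z:=x-x^+$. By (5), the smooth part of the objective in (4) has at $x_i^+$ the gradient

$$A_i^*\mu+\beta A_i^*\Big(Ax^+-b+\sum_{l\ne i}A_lz_l\Big)-\beta\gamma z_i=A_i^*\mu^+-\beta(\gamma z-Mz)_i.$$

So (F2) gives $\beta(\gamma z-Mz)_i\in\partial f_i(x_i^+)+N_{\mathcal X_i}(x_i^+)+A_i^*\mu^+$. The last component of the inclusion, $\mu-\mu^+=\beta(b-Ax^+)$, is (5). $\square$

We can now prove [2, Thm. 4.6]. In part (b), we obtain $o(1/k)$ where $O(1/k)$ is stated there.

**Theorem 4.2.** *Let $Q$ be strongly monotone, and let (1) possess a KKT point. Then the iterates $w^k=(x^k,\mu^k)$ of Algorithm 3.1 have the following properties as $k\to\infty$:*

*(a) $w^k\rightharpoonup w^\infty=(x^\infty,\mu^\infty)$, where $w^\infty$ is a KKT point and $x^\infty$ solves (1).*

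*(b) $\|w^k-w^{k+1}\|^2=o(1/k)$.*

*(c) $Ax^k\to b$ and $Ax^\infty=b$.*

*(d) $\operatorname{dist}^2(T(w^k),0)=o(1/k)$.*

*(e) $f(x^k)$ tends to the optimal value $f^*$ of (1).*

*(f) $f_i(x_i^k)\to f_i(x_i^\infty)$ for each $i$.*

*(g) $\|x_i^k-x_i^\infty\|\to0$ for each $i$ such that $f_i$ is strongly convex.*

*Proof.* For $k\ge1$, put $d^k:=w^{k-1}-w^k$, so that $Qd^k\in\beta T(w^k)$ by Lemma 4.1. The outer terms of (3) give

$$\langle d^k-d\mid w^k-v\rangle_Q\ge0\qquad\text{whenever}\quad Qd\in\beta T(v). \tag{7}$$

*Step 1: comparison with a KKT point.* For any KKT point $w^*$, take $(v,d)=(w^*,0)$ in (7). Then

$$\|w^{k-1}-w^*\|_Q^2=\|d^k+(w^k-w^*)\|_Q^2\ge\|d^k\|_Q^2+\|w^k-w^*\|_Q^2.$$

Hence $\|w^k-w^*\|_Q$ converges, $\{w^k\}$ is bounded, and $\sum_k\|d^k\|_Q^2<\infty$.

*Step 2: comparison with the next iterate.* Taking $(v,d)=(w^{k+1},d^{k+1})$ gives $\|d^{k+1}\|_Q^2\le\langle d^k\mid d^{k+1}\rangle_Q$. Thus $\|d^k\|_Q$ is nonincreasing, and

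$$\frac k2\|d^k\|_Q^2\le\sum_{k/2<j\le k}\|d^j\|_Q^2\to0.$$

This is (b). Since $Qd^k/\beta\in T(w^k)$ and the last component of this vector is $b-Ax^k$, we also obtain (d) and $Ax^k\to b$.

*Step 3: comparison with a cluster point.* Let $u$ be a weak cluster point of $\{w^k\}$. By Lemma 4.1, we may take $(v,d)=(u^+,u-u^+)$:

$$\langle d^k-(u-u^+)\mid w^k-u^+\rangle_Q\ge0.$$

Since $d^k\to0$ strongly, the left-hand side tends to $-\|u-u^+\|_Q^2$ along a subsequence converging weakly to $u$. So $u=u^+$, and $0\in T(u)$ by Lemma 4.1.

If $u'$ is also a weak cluster point, Step 1 applies to both $u$ and $u'$. Therefore

$$2\langle w^k\mid u-u'\rangle_Q=\|w^k-u'\|_Q^2-\|w^k-u\|_Q^2+\|u\|_Q^2-\|u'\|_Q^2$$

converges. Evaluating the limit along the two subsequences gives $\langle u\mid u-u'\rangle_Q=\langle u'\mid u-u'\rangle_Q$, that is, $u=u'$. By (F3), $w^k$ converges weakly to a KKT point $w^\infty$. Its primal part solves (1), as noted in Section 2. This proves (a) and completes (c).

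*Step 4: comparison with the limit.* The full inequality (3), with $(w,p)=(w^k,Qd^k/\beta)$ and $(v,q)=(w^\infty,0)$, reads

$$0\le\sigma_i\|x_i^k-x_i^\infty\|^2\le f_i(x_i^k)-f_i(x_i^\infty)+\langle A_i^*\mu^\infty\mid x_i^k-x_i^\infty\rangle\le\frac1\beta\langle d^k\mid w^k-w^\infty\rangle_Q. \tag{8}$$

The right-hand side tends to zero by (b) and the boundedness of $\{w^k\}$, which gives (g). The scalar product in the middle tends to zero by (a), which gives (f). Summing (f) over $i$ gives (e). $\square$

**Remark 4.3.** The proof has two by-products, which are not needed for Theorem 4.2.

(a) The right-hand side of (8) is $o(k^{-1/2})$, and so is $\|Ax^k-b\|$. Summing (8) over $i$ therefore gives $|f(x^k)-f^*|=o(k^{-1/2})$, the rate known for two-block methods [7, 15].

(b) Since $Q$ is never inverted, the theorem remains true if $\gamma>0$ and $Q$ is only positive semi-definite; compare [3, 15] for such preconditioners. The estimates for $\|\cdot\|_Q$ in Steps 1 and 2 hold for a seminorm. Strong monotonicity was used only to pass from $\|z\|_Q$ to $\|z\|$ for

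$$z=w^k-w^*,\qquad z=d^k,\qquad z=u-u^+,\qquad z=u-u'.$$

Write $z=(y,\nu)$. Since $\langle My\mid y\rangle=\|Ay\|^2-\sum_i\|A_iy_i\|^2$, we have the substitute

$$\beta^2\gamma\|y\|^2+\|\nu\|^2\le\|z\|_Q^2+\|\beta Ay\|^2.$$

By (5), $\beta\|Ax^k-b\|\le\|d^k\|_Q$. So $\|\beta Ay\|\le\|d^k\|_Q$ in the first case, and $\|\beta Ay\|\le\|d^{k-1}\|_Q+\|d^k\|_Q$ in the second (for $k\ge2$). In the last two cases, $Ay=0$. Indeed, weak cluster points satisfy the linear constraint because $Ax^k\to b$. So does $u^+$, by (5), because $\|u-u^+\|_Q=0$ means that the multiplier is unchanged. These bounds give the same four conclusions as before.

## 5 Final Remarks

The convergence theorem of [2] follows from comparing an iterate with a KKT point, with its successor, with the successor of a cluster point, and with the limit. The form of the algorithm enters only through the solvability of its subproblems and Lemma 4.1. We have not treated the Halpern-type variant in [2, Sec. 5], which is a different algorithm. The argument also does not apply to the Gauss-Seidel ordering, since Steps 1–3 use the symmetry of $Q$.
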